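# Repeated Games against a Stacked Deck

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary holds a known deck of $N$ actions and must play each once, in an order of his choice. We show that one random playout of the remaining deck gives the player an equalizing strategy for every payoff matrix. If none of the player's actions has negative total payoff on the deck, this strategy is within a factor $3+\ln\ln(16r)$ of minimax, where $r\le N$ is the rank of the matrix. For these games, $\ln\ln N$ is the sharp threshold for approximating the value with a best-response oracle. Polynomially many queries give the factor $(1+o(1))\ln\ln N$, while $(1-\delta)\ln\ln N$ requires more than $\exp(N^{1-\delta})$ queries, even for nonnegative payoffs. For explicitly listed nonnegative matrices, approximating the value within any constant factor is NP-hard. We also characterize the games in which the playout is exactly minimax from every state.

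## 1 Introduction

A Player meets an Adversary for three rounds of Rock, Paper, Scissors, at one dollar a round. The Player moves freely. The Adversary holds one card for each move and must use all three.

If the Adversary shuffles, a Player who counts cards expects to earn $0+\frac12+1=\frac32$. The Adversary does better by stacking the deck. When Rock and Paper remain, he should play them with probabilities $\frac13$ and $\frac23$. This holds the Player to $\frac43$.

The Player can guarantee $\frac43$ without solving anything. In each round he gives every remaining card an independent exponential weight and plays a best response to the weighted deck. His expected payoff is then exactly $\frac43$, whatever the order of the cards.

Now take an arbitrary payoff matrix and a deck of $N$ cards. Backward induction may have to visit $2^N$ states. Abernethy and Warmuth [1] found that a random walk avoids such an explosion in budgeted games whose payoff matrix has a nonnegative inverse. We ask what a random playout can achieve without that structure, and whether any efficient method can achieve more.

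Write $B$ for the payoff of the strategy above, $V$ for the minimax value, and $U$ for the best payoff against a shuffled deck. We prove the following.

- In every game, $B$ is independent of the order of the cards. We characterize when the strategy is exactly minimax from every state.
- If every action has nonnegative total payoff on the deck, and the matrix has rank $r$, then
$$B\le V\le U\le \bigl(3+\ln\ln(16r)\bigr)B.$$
This covers all nonnegative games and all fair games, with any number of rounds and actions.
- Even for nonnegative payoffs, $\exp(N^{1-\delta})$ best-response queries cannot achieve the factor $(1-\delta)\ln\ln N$. This holds for estimating the value, for playing as the Adversary, and for equalizing play as the Player.
- Even for an explicitly listed nonnegative matrix, estimating the value within any constant factor is NP-hard.

Our budgets are less general than the monotone stopping rules of [1], since we only prescribe how often each action is played. Our lower bound does not cover Players whose expected payoff depends on the order.

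### 1.1 Decks and Learning

Random playouts give the minimax strategy for experts with a loss budget [2], which [1] extends to inverse-nonnegative games. Later playout methods [4, 9, 13] bound regret against the best fixed action. When the deck is known, that action is known in advance, and the question is how much more the Player can earn. In a fair game, his entire payoff is of this kind.

That question has been answered for particular games. Diaconis and Graham [6] analyzed card guessing with a shuffled deck, and Spiro [15] found the optimal adversarial dealer. Spiro, Surya and Zeng [16] found the optimal Adversary for Rock, Paper, Scissors with a deck, and gave asymptotic bounds for games on a fixed digraph. Janson [10] determined the asymptotic value for Rock, Paper, Scissors. We know of no earlier approximation threshold for general deck games.

Several of our tools have precedents. Exponential reweighting is Rubin's Bayesian bootstrap [14], and our strategy is a relative of Follow the Perturbed Leader [11]. The identity in Lemma 3.1 appears, for matchings, in work on random assignment [12]. Crutchfield et al. [5] obtained a doubly logarithmic approximation for a related scheduling problem by a doubling argument. Hiding a random partition from an oracle is a standard technique in submodular optimization [7].

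## 2 Setting

### 2.1 Repeated Games with a Deck

The cards are $[N]=\{1,\dots,N\}$. The Player has a finite set of actions $W\subset\mathbb R^N$, and action $w$ earns $w_i$ against card $i$. The payoff matrix $M$ has rows $W$ and rank $r\ge1$. Copies of a card are repeated columns.

The state is the set $S$ of remaining cards. In each round the Player chooses an action while the Adversary chooses a card $i\in S$, which is then revealed and removed. Put
$$h(x)=\max_{w\in W}w\cdot x .$$
This function is convex and positively homogeneous. A *best-response oracle* returns a maximizer $\mathrm{br}(x)$, with an arbitrary fixed rule for ties.

By the minimax theorem, the value from state $S$ satisfies $V(\emptyset)=0$ and
$$V(S)=\min_{q}\Big[h(q)+\sum_{i\in S}q_iV(S\setminus i)\Big],\tag{1}$$
where $q$ ranges over distributions on $S$. We write $V=V([N])$.

An Adversary *concedes* the largest expected payoff that a Player can obtain against him. A Player strategy is an *equalizer* if its expected payoff is the same for every order. An *$\alpha$-estimate* of $V$ is a number that lies in $[V/\alpha,V]$ with probability at least $2/3$.

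It is convenient to generate orders in continuous time. Suppose that each remaining card $i$ is played at rate $\lambda_i(t)$, determined by the past, and put $\lambda_i(t)=0$ for removed cards. If $w(t)$ is the mean action that the Player has prepared for the next round, his expected payoff is
$$\mathbb E\int_0^\infty w(t)\cdot\lambda(t)\,dt\ \le\ \mathbb E\int_0^\infty h(\lambda(t))\,dt.\tag{2}$$

Throughout, $X_1,\dots,X_N$ are independent exponential variables of mean one, and $I_u$ is the indicator vector of $\{i:X_i>u\}$. Playing card $i$ at time $X_i$ is a uniform shuffle, with rates $\lambda(u)=I_u$. A best response to the remaining cards gives equality in (2), so the shuffle concedes
$$U=\int_0^\infty \mathbb E\,h(I_u)\,du\ \ge\ V.\tag{3}$$

### 2.2 Games without Losing Actions

**Definition 2.1.** A game has *no losing actions* if $w\cdot\mathbf 1\ge0$ for every $w\in W$.

This holds if $M$ is nonnegative. It also holds if the game is *fair*, meaning that every fixed action breaks even over the deck. Some restriction is needed for multiplicative guarantees: we show after Theorem 3.3 that in general even the sign of $V$ is hard to determine.

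## 3 Minimax strategies and their approximation

We analyze the playout in 3.1, determine when it is exact in 3.2, and prove the lower bounds in 3.3.

### 3.1 The playout

Let $X_S$ agree with $X$ on $S$ and vanish elsewhere. Define the potential and the Player's mean action by
$$B(S)=\mathbb E\,h(X_S),\qquad w(S)=\mathbb E\,\mathrm{br}(X_S),$$
and put $B=B([N])$. Whichever card is played, the Player earns exactly the drop in potential.

**Lemma 3.1.** *In every game, $w_i(S)=B(S)-B(S\setminus i)$ for all $i\in S$.*

*Proof.* Condition on $x=X_{S\setminus i}$ and let $\varphi(t)=h(x+te_i)$. This function is convex and piecewise linear. Except at finitely many $t$, its derivative is $\mathrm{br}(x+te_i)_i$. Hence
$$\mathbb E\,\varphi(X_i)-\varphi(0)=\int_0^\infty\varphi'(t)e^{-t}\,dt=\mathbb E\,\mathrm{br}(x+X_ie_i)_i .$$
Now average over $x$. ∎

Next we compare the potential with what the shuffle concedes at time $u$.

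**Lemma 3.2.** *If there are no losing actions, then for all $u>0$,*
$$\mathbb E\,h(I_u)\le\frac{1-e^{-u}}{u}\,B.$$

*Proof.* Let $a=\mathbb E[X_i\mid X_i\le u]\ge0$. Since $\mathbb E[X_i\mid X_i>u]=1+u$ and $\mathbb EX_i=1$,
$$\mathbb E[X\mid I_u]=a\mathbf 1+\frac{u}{1-e^{-u}}\,I_u .$$
Adding $a\mathbf 1$ cannot decrease the payoff of any action. Jensen's inequality therefore gives
$$B\ge\mathbb E\,h\bigl(\mathbb E[X\mid I_u]\bigr)\ge\frac{u}{1-e^{-u}}\,\mathbb E\,h(I_u).\qquad∎$$

This bound is not integrable at infinity. The rank tells us where to cut it off.

**Lemma 3.3.** *If there are no losing actions, then $\mathbb E\,h(I_u)\le 8r\,e^{-u/2}B$. Moreover, for any $w^0\in W$, the variable $h(X)-w^0\cdot X$ has second moment at most $(7rB)^2$.*

*Proof.* Every action satisfies $0\le w\cdot\mathbf 1\le B$. So every difference $v=w-w^0$ satisfies $|v\cdot\mathbf 1|\le B$ and
$$\mathbb E|v\cdot X|=2\,\mathbb E\max(w\cdot X,w^0\cdot X)-(w+w^0)\cdot\mathbf 1\le2B .$$
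Let $X'$ be an independent copy of $X$. Each coordinate of $X-X'$ is a random sign times an independent exponential variable of mean one. By Jensen's and Khintchine's inequalities,
$$4B\ge\mathbb E|v\cdot(X-X')|\ge\|v\|_2/\sqrt2 .$$
Thus $\|v\|_2\le6B$.

Among the differences, choose a basis $v_1,\dots,v_k$ of their span with maximum volume, as in [3]. Then $k\le r$. By Cramer's rule, every difference has coefficients in $[-1,1]$ in this basis. Hence
$$0\le h(x)-w^0\cdot x\le\sum_{j=1}^k|v_j\cdot x|.\tag{4}$$
With $p=e^{-u}$, the mean and variance of $v_j\cdot I_u$ give
$$\mathbb E|v_j\cdot I_u|\le pB+6\sqrt p\,B\le7\sqrt p\,B .$$
Also $\mathbb E\,w^0\cdot I_u\le pB$, and the first claim follows. The second follows from (4) and $\mathbb E(v_j\cdot X)^2\le37B^2$. ∎

**Theorem 3.1.** *In every game, playing $\mathrm{br}(X_S)$ at state $S$ is an equalizer with expected payoff $B$. If there are no losing actions, then*
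$$B\le V\le U\le\rho B,\qquad \rho=3+\ln\ln(16r).$$
*In that case, for $0<\varepsilon\le1$, a $(1+\varepsilon)\rho$-estimate of $V$ can be computed with $O(r^2/\varepsilon^2)$ oracle calls.*

*Proof.* By Lemma 3.1, the expected payoffs telescope to $B$ along every order. Thus $B\le V\le U$.

Put $u_0=2\ln(16r)$. In (3), use Lemma 3.2 up to $u_0$ and Lemma 3.3 afterwards:
$$U\le\Big(1+\int_1^{u_0}\frac{du}{u}+\int_{u_0}^\infty8re^{-u/2}\,du\Big)B=(2+\ln u_0)B\le\rho B.$$

Finally, $B=w^0\cdot\mathbf 1+\mathbb E[h(X)-w^0\cdot X]$, and each sample of the bracket takes one oracle call. By Lemma 3.3 and Chebyshev's inequality, $O(r^2/\varepsilon^2)$ samples estimate $B$ with relative error $\varepsilon/3$, with probability at least $2/3$. Divide the result by $1+\varepsilon/3$. ∎

The Player never computes the potential. His weights do not depend on the payoffs, and he needs one oracle call per round.

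---
**Algorithm 1** Playout

Input: the set $S$ of remaining cards
Draw a fresh $x_i\sim\mathrm{Exp}(1)$ for each $i\in S$, and set $x_i=0$ otherwise
Return $\mathrm{br}(x)$

---

### 3.2 When the playout is exact

Call a distribution $q$ on $S$ *additive* if
$$h(x+tq)=h(x)+t\,h(q)$$
for all $t\ge0$ and all $x\ge0$ supported in $S$. In this subsection losing actions are allowed.

**Theorem 3.2.** *We have $V(S)=B(S)$ for all $S$ if and only if every nonempty $S$ has an additive distribution. In that case, drawing each card from an additive distribution is minimax for the Adversary.*

*Proof.* Fix a distribution $q$ on $S$. Let $\tau$ be the minimum of $X_i/q_i$ over the support of $q$, attained at $i^*$. Then $\tau\sim\mathrm{Exp}(1)$ and $i^*\sim q$ are independent. By memorylessness, given both, $x'=X_S-\tau q$ is distributed as $X_{S\setminus i^*}$. Subadditivity of $h$ gives
$$B(S)=\mathbb E\,h(\tau q+x')\le h(q)+\sum_iq_iB(S\setminus i).\tag{5}$$
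Equality holds if $q$ is additive.

Conversely, suppose equality holds. By continuity, $h(x'+tq)=h(x')+th(q)$ for every $t\ge0$ and every $x'\ge0$ supported in $S$ that vanishes somewhere on the support of $q$. Every $x\ge0$ supported in $S$ has the form $x'+sq$ with such an $x'$ and $s\ge0$. So $q$ is additive.

Both statements now follow by comparing (5) with (1), by induction on $|S|$. ∎

### 3.3 Limits of approximation

Both lower bounds use a deck of $n$ suits. A Player who can treat the suits separately earns a large amount from each. We then restrict how he can combine suits, so that an Adversary who starts the suits at suitably staggered times concedes very little. Deciding whether such times exist will be hard.

Fix $0<\varepsilon\le1$ and an integer $G\ge3$. Set
$$\ell=\ln G,\qquad J=\ln(1+\ell),\qquad R=\lceil\ell/\varepsilon\rceil,\qquad \Delta=\ell/R,\qquad P=\lceil R/\varepsilon\rceil .$$
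Choose an integer $D_0\ge\varepsilon^{-2}\ln(n(R+1))$, and give each suit $D=GD_0$ cards. Put $\mu_j=De^{-j\Delta}$, so that $\mu_0=D$ and $\mu_R=D_0$. For $y\in\mathbb R^D_+$ and $D_0\le m\le D$, define
$$\mathrm{top}_\mu(y)=\max\Big\{y\cdot z:\ z\in[0,1]^D,\ \sum_iz_i\le\mu\Big\},\qquad c_m=\frac1{m(1+\ln(D/m))}.$$
The payoffs allowed within one suit form the polytope
$$Y=\Big\{y\in[0,c_{D_0}]^D:\ \Delta\sum_{j=0}^{R-1}\mathrm{top}_{\mu_j}(y)\le1+\varepsilon\Big\}.$$

**Lemma 3.4.** *If $T$ consists of $m\ge D_0$ cards of a suit, then $c_m\mathbf 1_T\in Y$. Moreover, $\sum_{m=D_0}^Dc_m\ge J$.*

*Proof.* The function $m\mapsto c_m$ is decreasing on $[D_0,D]$, and its integral there is $J$. This gives the second claim and shows that $c_m\le c_{D_0}$.

With $v=\ln(D/m)$,
$$\mathrm{top}_{De^{-u}}(c_m\mathbf 1_T)=\frac{\min(1,e^{v-u})}{1+v}.$$
As a function of $u\ge0$, this is nonincreasing, at most one, and has integral one. Its left Riemann sum with step $\Delta$ is therefore at most $1+\Delta\le1+\varepsilon$. ∎

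Write $w^a$ for the part of an action $w$ in suit $a$. Given *offsets* $o_1,\dots,o_n\in\{0,\dots,P-1\}$, define the *load* of $w$ in phase $k\in\{0,\dots,P+R-1\}$ by
$$L_k(w)=\Delta\sum_{a:\ 0\le k-o_a<R}\mathrm{top}_{\mu_{k-o_a}}(w^a).$$

**Lemma 3.5.** *Suppose that every action lies in $Y^n$ and is nonzero on at most $b$ suits. Suppose also that, for some offsets, every action has load at most $(1+\varepsilon)^2b/P$ in every phase. Then*
$$V\le\kappa b,\qquad \kappa=(1+2\varepsilon)(1+\varepsilon)^3+\frac8{1+\ell}.$$

*Proof.* During the time interval $[o_a,o_a+R)$, the Adversary plays each remaining card of suit $a$ at rate $\Delta$. Let $m_{a,j}$ count the cards of that suit remaining at time $o_a+j$, for $0\le j\le R$. It is binomial with mean $\mu_j\ge D_0$. Put $Z=\max_{a,j}m_{a,j}/\mu_j\ge1$.

Let $\theta=\varepsilon D_0$. Since $e^x-1\le x+x^2$ on $[0,1]$,
$$\mathbb E\,e^{\theta m_{a,j}/\mu_j}\le\exp\bigl(\mu_j(e^{\theta/\mu_j}-1)\bigr)\le e^{(1+\varepsilon)\theta}.$$
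Summing over $a,j$ and applying Jensen's inequality gives
$$\mathbb EZ\le1+\varepsilon+\theta^{-1}\ln(n(R+1))\le1+2\varepsilon.$$

During $[k,k+1)$, an active suit $a$ has at most $Z\mu_{k-o_a}$ cards. Their indicator vector, divided by $Z$, is feasible in the definition of $\mathrm{top}_{\mu_{k-o_a}}$. Hence $w\cdot\lambda(t)\le ZL_k(w)$. By (2) and $R\le\varepsilon P$, all phases together concede at most
$$(P+R)\,\mathbb EZ\,(1+\varepsilon)^2b/P\le(1+2\varepsilon)(1+\varepsilon)^3b .$$

After the last phase, each suit has at most $ZD_0$ cards. The Adversary now plays from every nonempty suit at total rate one, so that $h(\lambda(t))\le bc_{D_0}$. A suit with $m$ cards lasts for a time $\Gamma$ with $\mathbb Ee^{\Gamma/2}=2^m$. The expected time to empty all suits is thus at most
$$2\ln n+2D_0\,\mathbb EZ\le8D_0.$$
This stage concedes at most $8bD_0c_{D_0}=8b/(1+\ell)$. ∎

**Theorem 3.3.** *Fix $0<\delta<1$, let $N$ be sufficiently large, and put $\alpha=(1-\delta)\ln\ln N$. No randomized algorithm that accesses the game through at most $\exp(N^{1-\delta})$ best-response queries can do any one of the following in all nonnegative games with $N$ cards:*

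1. *compute an $\alpha$-estimate of $V$;*
2. *play as an Adversary who concedes at most $\alpha V$;*
3. *play as an equalizer with expected payoff at least $V/\alpha$.*

*Proof.* Take $G=D_0=\lfloor N^{\delta/4}\rfloor$ and $n=\lfloor N/D\rfloor$. Pad the deck with cards of payoff zero. Choose a constant $\varepsilon$ so that $\kappa\le1+\delta/2$ for large $N$. The condition on $D_0$ holds, and
$$J=\ln\ln N-O(1),\qquad P,R=O(\ln N),\qquad n\ge N^{1-\delta/2}/2 .$$
In particular,
$$J/\kappa\ge(1+\delta/4)\,\alpha\quad\text{for large }N.\tag{6}$$

*The two games.* Their actions are the vertices of the polytopes
$$K_0=Y^n,\qquad K_1=\{w\in K_0:\ L_k(w)\le(1+\varepsilon)^2n/P\ \text{ for all }k\},$$
where the offsets are independent and uniform. For all offsets, Lemma 3.5 bounds the value of $K_1$ by $\kappa n$.

In $K_0$, let $\sigma$ be the following mixed strategy. In each suit with $m\ge D_0$ remaining cards it puts mean payoff $c_m$ on those cards, and elsewhere it puts zero. By Lemma 3.4 this is legal and earns at least $nJ$ against every order.

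*The offsets are hidden.* Fix $w\in K_0$ and a phase $k$. The load $L_k(w)$ is a sum of $n$ independent terms in $[0,2]$. Each has mean at most $(1+\varepsilon)/P$, by the definition of $Y$. Hoeffding's inequality gives
$$\Pr(w\notin K_1)\le(P+R)\exp\Big(-\frac{\varepsilon^2n}{2P^2}\Big).$$
So any fixed list of at most $\exp(N^{1-\delta})+N$ points of $K_0$ lies in $K_1$ with probability $1-o(1)$, uniformly over lists.

Fix an oracle for $K_0$. Let the oracle for $K_1$ return the same answer whenever that answer lies in $K_1$. This is valid, because such an answer is an optimal vertex of $K_1$. Now fix the algorithm's coins, and consider the answers it receives in $K_0$. They do not depend on the offsets. Hence its runs in the two games coincide with probability $1-o(1)$.

*The three tasks.* For task 1, the correct answers in the two games lie in disjoint intervals, by (6). The algorithm cannot succeed with probability $2/3$ in both.

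For task 2, let the Player in $K_1$ sample a vertex of $K_0$ according to $\sigma$. He plays it if it lies in $K_1$, and plays zero otherwise. Fix both players' coins and add his $N$ actions to the list. The whole play then coincides with that in $K_0$ with probability $1-o(1)$. Payoffs are nonnegative, so for some offsets the Adversary concedes at least $(1-o(1))nJ>\alpha\kappa n$.

For task 3, fix an order of the cards. In $K_0$ the algorithm earns at least $nJ/\alpha$. By the same coupling, for some offsets it earns at least $(1-o(1))nJ/\alpha>\kappa n$ in $K_1$. This is impossible, since an equalizer cannot earn more than the value. ∎

Applying the last two arguments to the shuffle and to Algorithm 1 shows that each of $U/V$ and $V/B$ can be $(1-o(1))\ln\ln N$.

If we allow losing actions, we can add a card worth $-2n$ to every action. The two games then have values of opposite signs, and they remain indistinguishable.

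For explicit matrices, we let a hard coloring problem supply the offsets. We use the following case of a theorem of Guruswami and Lee [8].

**Theorem 3.4** (From [8]). *For every integer $P\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for a $P^2$-uniform hypergraph on $n$ vertices.*

- *Yes: some coloring with $P$ colors gives every edge at least $P-1$ vertices of each color.*
- *No: every set of at least $\gamma n$ vertices contains an edge.*

**Theorem 3.5.** *For every constant $\alpha\ge1$, it is NP-hard to approximate $V$ within a factor $\alpha$, even for an explicitly listed nonnegative rational matrix.*

*Proof.* Take $\varepsilon=1$ and a large constant $G$, so that $P=R\ge2$ is constant. Set
$$b=P^2,\qquad C=1+\lfloor\log_2G\rfloor,\qquad \gamma=1/(bC).$$
Given a hypergraph from Theorem 3.4, make one suit for each vertex, with $D_0=\lceil\ln(n(R+1))\rceil$.

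A *block* is an edge or a single vertex. An action chooses a block, an integer $m\in[D_0,D]$, and $m$ cards from each suit of the block. It pays $c_m$ on these cards and zero elsewhere. Since $D=O(\ln n)$ and $b$ is constant, there are polynomially many actions.

In the Yes case, use the colors as offsets. Each color occurs at most $P^2-(P-1)^2<2P$ times in a block. The nonzero parts of an action are permutations of one vector $y\in Y$. Therefore
$$L_k(w)\le2P\,\Delta\sum_{j=0}^{R-1}\mathrm{top}_{\mu_j}(y)\le4P=(1+\varepsilon)^2b/P .$$
Lemma 3.5 gives $V\le32b$.

In the No case, the Player proceeds as follows in each round. He divides the suits with at least $D_0$ remaining cards into at most $C$ classes, within which the counts differ by a factor of at most two. From each class he removes disjoint edges until fewer than $\gamma n$ suits remain, and he makes those suits singleton blocks. This gives at most $n/b+C\gamma n=2n/b$ blocks.

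He chooses one of these blocks uniformly. With $m$ its smallest count, he then selects $m$ remaining cards uniformly from each of its suits. A card from a suit with count $m'\ge D_0$ pays, in expectation, at least
$$\frac b{2n}\cdot\frac m{m'}\,c_m\ \ge\ \frac b{4n}\,c_{m'},$$
where $m\in[m'/2,m']$ is the smallest count in its block. Summing over the deck and using Lemma 3.4 gives $V\ge bJ/4$.

Finally, round each $c_m$ down to a power of two. This preserves the Yes bound and at most halves the No bound. The ratio between them is then at least $J/256$, which exceeds $\alpha$ for large $G$. ∎

## 4 Applications

Theorem 3.2 solves a number of games exactly. In each case Algorithm 1 is minimax.

1. **Two actions.** Let $v$ be their difference. If some distribution on $S$ is orthogonal to $v$, it is additive. Otherwise one action dominates on $S$, and every distribution is additive. Thus one weighting rule solves all two-action games at once.

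2. **Rock, Paper, Scissors.** While all three moves remain, giving each mass $1/3$ is additive. Afterwards one action is dominated, and the previous case applies. With $k_1,k_2,k_3$ cards for Rock, Paper and Scissors,
$$V=\mathbb E\max(\Gamma_3-\Gamma_2,\ \Gamma_1-\Gamma_3,\ \Gamma_2-\Gamma_1),$$
where the $\Gamma_j$ are independent Gamma variables of shapes $k_j$. For equal counts $k$, the central limit theorem recovers Janson's asymptotic value $\frac32\sqrt{3k/\pi}$ [10].

3. **Card guessing.** Suppose that correctly guessing type $j$ pays $a_j>0$. Giving each remaining type mass proportional to $1/a_j$ is additive, so $V=\mathbb E\max_ja_j\Gamma_j$. For equal rewards, this recovers the dealer of [15] and the playout of [2].

4. **Matroid bases.** The Player names a basis and earns one if it contains the next card. The uniform distribution on $S$ is additive, because one greedy order is optimal for both $x$ and $\mathbf 1_S$. The value is the expected weight of a maximum basis under exponential weights.

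5. **Paths.** The cards are the edges of a digraph. The Player names an $s$–$t$ path and pays one if it contains the next card. Let $A$ be the set reachable from $s$ along played edges. If $t\in A$, every distribution is additive. Otherwise the uniform distribution on edges leaving $A$ is additive, since every path leaves $A$ and some shortest path does so only once. The minimax cost is the expected first-passage time from $s$ to $t$ with exponential edge weights.

Our results also apply to scheduling. Suppose that $N$ jobs have unknown independent exponential sizes of mean one. They can run at any rates $\lambda\ge0$ with $M\lambda\le\mathbf 1$, where $M$ is nonnegative with no zero column, and the rates are reset at completions. Running at full speed in direction $q$ takes expected time $h(q)$ to finish a job, and that job has law $q$. By (1), the optimal expected makespan is $V$. So running all unfinished jobs at equal rates is a $\rho$-approximation. By Theorem 3.3, its leading term $\ln\ln N$ cannot be improved with polynomially many best-response queries.

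Finally, suppose that the Adversary plays only an unknown subset $A$ of the deck. Let the Player use $\mathrm{br}(\mathbf 1-X_S)$. The proof of Lemma 3.1 shows that he earns exactly the increase in $\mathbb E\,h(\mathbf 1-X_S)$. By Jensen's inequality, the final potential is at least $h(\mathbf 1_A)$. In every game, his expected regret is therefore at most $\mathbb E\,h(\mathbf 1-X)$.

For binary classification of a known multiset of $T$ instances, take one card for each instance and label. For a class of VC dimension $d$, Dudley's entropy bound makes this regret $O(\sqrt{dT})$. The learner makes one weighted risk-minimization call per round and commits to a hypothesis before seeing the instance. The perturbed-leader bounds of [9, 17] have order $T^{3/4}$ here, although they do not require the multiplicities to be known.

## 5 Open problems

Theorem 3.3 leaves room for a Player who earns a constant fraction of the value without being able to estimate it. Such a strategy, if it uses polynomially many queries, cannot be an equalizer in every game. Does an efficient one exist for all games without losing actions?

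For explicit matrices, a gap remains between every constant and $\ln\ln N$. We expect the latter to be the threshold there too.

Games with nonnegative costs fall outside Definition 2.1, although Theorem 3.2 solves some of them. Their best approximation factor is open. So is the corresponding question for general matrices under the monotone stopping rules of [1].
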